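# Bayesian Percentiles Are Frequentist Guarantees in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-confidence guarantees on the return of a policy in batch reinforcement learning. The *percentile criterion* has a Bayesian form, which trusts the prior, and a frequentist form, which is usually met with conservative ambiguity sets. We show that a suitable Dirichlet prior makes the first imply the second. The prior gives each state-action pair $O(\log^2(1/\delta))$ pseudo-transitions to a failure state. The posterior $\delta$-percentile of a policy's return is then a lower confidence bound at the same level $1-\delta$, in every finite discounted MDP and at every sample size. The number of pseudo-transitions does not depend on the number of states, the number of actions, the horizon, or the amount of data. We also bound the loss of this guarantee with a sharp leading constant. Combined with a convex program that selects the policy, it solves the frequentist percentile criterion with asymptotically optimal loss, even when the optimal policy is not unique. The proofs rest on a horizon-free bound on the curvature of the return.

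## 1 Introduction

A policy computed from logged data should come with a return that it can be trusted to achieve. The *percentile criterion* (Delage and Mannor, 2010) asks for a policy together with the largest return that it attains with confidence $1-\delta$. In the Bayesian form of the criterion, the confidence is a posterior probability. In the frequentist form, it is a probability over datasets and must hold for every true model.

Behzadian et al. (2021) approach both forms with Robust MDPs (RMDPs). They optimize the shape of the ambiguity sets and then choose their size, using posterior samples in one case and concentration inequalities in the other. Each form has a drawback. The Bayesian guarantee may fail when the prior is wrong. The frequentist guarantee needs no prior, but it is looser in their experiments. Both constructions pay for a union bound over states and actions, and both add up worst-case errors that would mostly cancel.

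The main contribution of this paper is a proof that one number can provide both guarantees. We add a failure state to a Dirichlet prior and report the ordinary posterior percentile. There is no ambiguity set, no union bound, no inflation of the posterior variance, and no adjustment of $\delta$. The percentile is a valid frequentist bound even if most state-action pairs have few samples or none. As the data grow, its loss matches a lower bound that holds for every valid method.

The results are theoretical. The number of pseudo-transitions involves a universal constant that we have not computed, and our proof would not give a practical value for it.

The paper proceeds as follows. Section 2 gives the background. Section 3 states the guarantee and bounds its loss. Section 4 presents the curvature bound and the expansions behind these results. Section 5 adds policy optimization and the matching lower bound. All proofs are in Appendix A.

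*Notation*: $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\beta=\Phi^{-1}(1-\beta)$. The letter $C$ denotes universal constants, $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $e_u$ for a coordinate vector.

## 2 Framework and Related Work

Consider an MDP with finite states $\mathcal S$, finite actions $\mathcal A$, initial distribution $p_0$, known rewards $r_{s,a,s'}\in[0,1]$, and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. We write $u=(s,a)$ for a state-action pair. The true transition function $P^\star$ has rows $p^\star_u$.

Policies are stationary and may be randomized. The expected discounted return of $\pi$ under $P$ is $\rho(\pi,P)$. Under $P^\star$, the policy has value function $v^\pi$ and makes $d^\pi_u$ expected discounted visits to $u$, so $\sum_u d^\pi_u=H$.

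The dataset $D$ holds $n_u\ge0$ draws from $p_u^\star$ for each pair $u$. All draws are independent. The counts $n_u$ are fixed and arbitrary.

**Percentile criterion.** Fix $\delta\in(0,1/2)$ and let $\tilde P$ follow the posterior. The Bayesian percentile of a policy is
$$
y_\delta(\pi,D)=\sup\big\{y:\ \mathbb P[\rho(\pi,\tilde P)\ge y\mid D]\ge1-\delta\big\}.\tag{1}
$$
A method that maps $D$ to a policy $\hat\pi$ and a guarantee $\hat y$ satisfies the frequentist criterion if
$$
\mathbb P_{D\sim P^\star}\big[\rho(\hat\pi,P^\star)\ge\hat y\big]\ge1-\delta\quad\text{for every }P^\star.\tag{2}
$$

**Robust MDPs.** An ambiguity set that contains the model with probability $1-\delta$ yields either guarantee. Gupta (2019) and Petrik and Russel (2019) observed that such sets are larger than necessary. Lobo et al. (2023) replace them with a value-at-risk Bellman operator. Their guarantee is Bayesian and uses the level $\delta/|\mathcal S|$ in each state.

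**Off-policy confidence bounds.** The asymptotic variance of estimated returns is well understood (Mannor et al., 2007; Yin and Wang, 2020). Empirical likelihood and the bootstrap give intervals with asymptotically correct coverage (Dai et al., 2020; Hao et al., 2021). Concentration bounds hold in finite samples but are wider (Thomas et al., 2015). For a bounded mean, explicit corrections can deliver both validity and efficiency (Romano and Wolf, 2000).

**Posterior quantiles as confidence bounds.** Asymptotic agreement between the two notions is classical (Welch and Peers, 1963). The closest finite-sample result concerns the mean of nonnegative variables. Gaffke (2005) conjectured that the Bayesian bootstrap (Rubin, 1981) with one extra observation at zero gives a valid bound, and Vlassis and Thomas (2026) proved it. Ming et al. (2026) study its efficiency. That result concerns a linear functional of one distribution. The return of an MDP is a rational function of arbitrarily many distributions. Our proof does not use their theorem, and it needs more pseudo-counts.

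We take the idea of pseudo-transitions to an artificial state from Tiapkin et al. (2022), who use an optimistic state for exploration. They and Belomestny et al. (2023) prove Gaussian bounds for a linear function of one Dirichlet vector. Applying such bounds to each pair separately requires a union bound. We analyze the return as a whole.

## 3 Frequentist Guarantees from Posterior Percentiles

This section states the main results. Add to the model an absorbing *failure state* $\bot$. Every transition into $\bot$, including its self-loop, has reward $-1$. The true model never reaches $\bot$. Throughout the paper,
$$L=1+\log(1/\delta).$$

**Assumption 1.** The rows of the transition function have independent Dirichlet priors. The prior at $u$ has parameters $\alpha_{u,s'}\ge0$ on $\mathcal S$, with $\sum_{s'}\alpha_{u,s'}\le m$, and parameter $c$ on $\bot$. Moreover,
$$c\ge C_0\,(L^2+m),$$
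where $C_0$ is a sufficiently large universal constant.

The posterior adds the observed counts to these parameters. A coordinate whose posterior parameter is zero equals zero. Thus $m=0$ gives the Bayesian bootstrap with $c$ extra failures, and $\alpha_{u,s'}=1/|\mathcal S|$ gives a proper prior with $m=1$.

**Theorem 3.1.** *Under Assumption 1, for every MDP, all sample sizes $(n_u)$, and every policy $\pi$ chosen independently of $D$,*
$$
\mathbb P_{D\sim P^\star}\big[\rho(\pi,P^\star)\ge y_\delta(\pi,D)\big]\ \ge\ 1-\delta .
$$

The proof is in Appendix A.3. Transitions to $\bot$ can only lower the return. Hence $y_\delta$ also remains a Bayesian guarantee under the original prior without $\bot$.

Next, we bound how far the guarantee falls below the true return. Define
$$
\operatorname{Var}_u(v)=\operatorname{Var}_{s'\sim p_u^\star}\big[r_{u,s'}+\gamma v(s')\big],
\qquad
\sigma(\pi)^2=\sum_{u:\,n_u>0}\frac{(d_u^\pi)^2\operatorname{Var}_u(v^\pi)}{n_u}.
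$$

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\beta\in[\delta,1-\delta]$. With probability at least $1-\beta$,*
$$
\rho(\pi,P^\star)-y_\delta(\pi,D)\ \le\ (z_\delta+z_\beta)\,\sigma(\pi)+C\sqrt L\,H\sum_u d_u^\pi\,\frac{c}{n_u+c}.
$$

The proof is in Appendix A.3. Section 5 shows that the factor $z_\delta+z_\beta$ cannot be improved. If every pair has $n$ samples, then $\sigma(\pi)\le\sqrt{H^3/n}$ and the second term is at most $C\sqrt L\,cH^2/n$. Neither expression involves the number of states.

The errors at different pairs enter $\sigma(\pi)$ through a sum of squares. To see the effect, take $\gamma=0$, one action, a uniform initial distribution, and a fair coin for the reward in each state. Then $\sigma(\pi)=1/(2\sqrt{|\mathcal S|n})$. A rectangular set of confidence balls loses order $1/\sqrt n$ in each state, and therefore at least that much overall.

The following example shows why the prior must be modified.

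**Example 3.3.** Take $\gamma=0$ and one action. The initial state has two successors, with rewards $1$ and $0$, and the first has probability $\theta$. Omit $\bot$. If the prior has a positive parameter on the first successor, the percentile is always positive, so it is always wrong when $\theta=0$. If both parameters are zero, the percentile equals $1$ with probability $\theta^n$, so its coverage tends to zero as $\theta\uparrow1$. A pseudo-count on the worse successor alone repairs this example. In a general MDP, however, the worst successor depends on the unknown model.

**Remark 3.4 (Adaptive data).** Theorem 3.1 extends to any logging policy. Fix quotas $n_u$ in advance, keep the first $n_u$ transitions from $u$, and count each missing transition as a transition to $\bot$. Generate the transitions from $u$ by reading an i.i.d. sequence in order. The resulting percentile is then at most the one computed from the first $n_u$ terms of each sequence, and the theorem applies to the latter.

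## 4 Curvature of the Return

This section presents the results behind Theorems 3.1 and 3.2. Both the posterior return and its sampling error are close to linear. Every approximation error turns out to be smaller than the pessimism that the failure state introduces.

Fix $\pi$. We represent the posterior with *atoms*. Each sample is an atom with shape $\alpha_i=1$. Each positive prior parameter $\alpha_{u,s'}$ is an atom with that shape. Each pair also has a failure atom with shape $c$. Atom $i$ belongs to a pair $u_i$, and we write $i\in u$ when $u_i=u$. Let $I$ be the set of sample atoms.

Give the atoms independent weights $w_i\sim\operatorname{Gamma}(\alpha_i,1)$, and call the failure weights $\kappa_u$. Normalizing the weights at each pair produces $\tilde P$.

It is convenient to rescale returns to $[0,1]$. For an atom that leads to $s'\in\mathcal S$, let
$$
r_i=\tfrac12(1-\gamma)(1+r_{u_i,s'}),\qquad q_i=\gamma\sum_a\pi(a\mid s')\,e_{(s',a)}.
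$$
For a failure atom, let $r_i=0$ and $q_i=0$. In all cases $r_i+\mathbf 1^\top q_i\le1$. With $\nu(s,a)=p_0(s)\pi(a\mid s)$, define
$$
\Lambda=\sum_iw_i\,e_{u_i}(e_{u_i}-q_i)^\top,\qquad G=\Lambda^{-1},\qquad V=G\sum_iw_ir_ie_{u_i},\qquad t=G^\top\nu .
$$
The analysis tracks three functions of the weights:
$$
F=\nu^\top V=\frac{\rho(\pi,\tilde P)+H}{2H},\qquad b=\sum_ut_u,\qquad k=\sum_u\kappa_ut_u .
$$
View the weights as the rates of a continuous-time chain that stops with probability $1-\gamma$ after each ordinary transition. Then $t_u$ is the expected time spent at $u$, $b$ is the expected lifetime, and $k$ is the probability of ending in failure. We write $\partial_i=\partial/\partial w_i$.

**Lemma 4.1.** *For all nonnegative weights with every $\kappa_u>0$,*
$$
|\partial_iF|\le t_{u_i},\qquad
\sum_{i,j}w_iw_j(\partial_i\partial_jF)^2\le2b^2,\qquad
\sum_iw_i(\partial_ik)^2\le3bk .
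$$

The proof is in Appendix A.2. The lemma says that the curvature of $F$ is of order $b$, regardless of the dimension and the horizon. The failure state lowers $F$ by order $k\approx cb$. A large enough $c$ therefore outweighs the curvature in every MDP.

To turn this comparison into a statement about quantiles, we use two kinds of product spaces.

- In the *gamma case*, the variables are independent weights $w_i$. For locally Lipschitz $f$, let $|\nabla f|^2=\sum_iw_i(\partial_if)^2$. A *sum of scale $\epsilon$* is $W=\sum_ia_i(w_i-\alpha_i)$ with $|a_i|\le\epsilon$.
- In the *sampling case*, the variables are independent samples $x_i$. Let $|\nabla f|^2=\sum_i(f-f_i)^2$, where each $f_i$ is a chosen function that does not depend on $x_i$. A *sum of scale $\epsilon$* is $W=\sum_i\xi_i(x_i)$ with $\mathbb E\xi_i=0$ and $|\xi_i|\le\epsilon$.

From now on $p=4L$, and $\|\nabla f\|_p$ is the $L^p$ norm of $|\nabla f|$.

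**Lemma 4.2.** *In either case, let $W$ be a sum of scale $\epsilon>0$ with variance $\sigma^2$. Let $\eta\ge0$ be a function of the same variables, and let $B\ge L\epsilon+\|\eta\|_p+\|\nabla\eta\|_p$. Then for every $\beta\in[\delta,1-\delta]$,*
$$
\mathbb P[W+\eta\ge z_\beta\sigma+CB]\ <\ \beta\ <\ \mathbb P[W-\eta>z_\beta\sigma-CB].
$$

The proof, in Appendix A.1, adapts the randomized concentration method of Chen and Shao (2007). The whole error appears as a shift of the quantile, and the probability level is unchanged.

We first apply the lemma to the posterior. Write $\langle f\rangle$ or $\bar f$ for the expectation over the weights with $D$ fixed. Let
$$
y^\circ=\frac{y_\delta(\pi,D)+H}{2H},\qquad a_i=\frac{\langle w_i\,\partial_iF\rangle}{\alpha_i},\qquad\sigma_D^2=\sum_i\alpha_ia_i^2 .
$$

**Proposition 4.3.** *Under Assumption 1, for every dataset, the posterior norms satisfy $\|k\|_p\le2\bar k$ and $\|b\|_p\le4\bar k/c$. Moreover,*
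$$
\big|y^\circ-(\bar F-z_\delta\sigma_D)\big|\lesssim L^2\,\bar k/c .
$$

Next, we let the data vary. Let $x_i$ be the next state in sample $i$, and let $\mathbb E$ denote the expectation over $D$. Define
$$
F^\star=\frac{\rho(\pi,P^\star)+H}{2H},\qquad K=\mathbb E\bar k>0,\qquad W=\sum_{i\in I}\big(\mathbb E[\bar F\mid x_i]-\mathbb E\bar F\big),\qquad\sigma^2=\operatorname{Var}W .
$$

**Proposition 4.4.** *Under Assumption 1, $W$ is a sum of scale $CK/c$, and*
$$-2K\le\mathbb E\bar F-F^\star\le-K/4 .$$
*There are functions $\eta,\eta'\ge0$ of the data such that*
$$
-\eta'\le y^\circ-(\mathbb E\bar F+W-z_\delta\sigma)\le\eta,
$$
$$
\|\eta\|_p+\|\nabla\eta\|_p\lesssim L^2K/c,\qquad\|\eta'\|_p+\|\nabla\eta'\|_p\lesssim\sqrt L\,K .
$$

Both propositions are proved in Appendix A.2. Using second derivatives to control a normal approximation follows the idea of second-order Poincaré inequalities (Chatterjee, 2009). Theorem 3.1 follows by comparing the error $L^2K/c$ with the margin $K/4$.

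## 5 Optimizing the Guarantee

This section combines the percentile with policy selection. Theorem 3.1 needs a policy that is independent of the data used to certify it. A vanishing fraction of the data is enough to choose one. Among the policies that appear optimal, the algorithm picks the one whose return can be certified most accurately.

**Algorithm 1: Policy selection and certification.**

*Input*: dataset $D$, confidence $1-\delta$, and a prior satisfying Assumption 1.

1. Set aside $\lfloor\sqrt{n_u}\rfloor$ samples at each pair and form their empirical model $\hat P$. Rows without samples are arbitrary.
2. Solve $\hat P$. Keep the actions whose optimal Q-value is within $(1+\min_un_u)^{-1/8}$ of the best in their state.
3. Minimize $\sum_ud_u^2\,\widehat{\operatorname{Var}}_u/(n_u+1)$ over the occupancy vectors $d$ of $\hat P$ that use only kept actions. Here $\widehat{\operatorname{Var}}_u$ is computed from $\hat P$ and its optimal value function.
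4. Let $\hat\pi$ have this occupancy and use only kept actions in every state.
5. Return $\hat\pi$ and $\hat y=y_\delta(\hat\pi,D')$, where $D'$ holds the remaining samples.

Step 3 is a convex quadratic program. Step 5 can be approximated by posterior sampling. An order statistic that lies below $y_\delta$ with probability $1-\delta'$ gives confidence $1-\delta-\delta'$.

To state optimality, fix $P^\star$ and the prior, and let $n_u/N\to\mu_u\in(0,\infty)$ as $N\to\infty$. Let $\rho^\star$ and $v^\star$ be the optimal return and value function, and define
$$
\sigma_\star^2=\min_{\pi:\ \rho(\pi,P^\star)=\rho^\star}\ \sum_u\frac{(d^\pi_u)^2\operatorname{Var}_u(v^\star)}{\mu_u}.
$$

**Theorem 5.1.** *Algorithm 1 satisfies (2) at all sample sizes. If $\sigma_\star>0$, then every sequence of methods that satisfy (2) obeys*
$$
\limsup_{N\to\infty}\ \mathbb P\big[\sqrt N(\rho^\star-\hat y)\le h\sigma_\star\big]\le\Phi(h-z_\delta)\qquad\text{for all }h\ge0 .
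$$
*For Algorithm 1, this probability converges to $\Phi(h-z_\delta)$ for every $h\in(0,2z_\delta]$.*

The proof is in Appendix A.4. In other words, each quantile of the loss at a level in $(\delta,1-\delta]$ is asymptotically as small as any valid method can make it. This includes methods that are tuned to $P^\star$.

## 6 Conclusion

We showed that a posterior percentile of the return is a frequentist guarantee at its nominal level once a Dirichlet prior includes $O(\log^2(1/\delta))$ failures per pair. The reason is that the posterior probability of failure controls the curvature of the return. The resulting method solves the frequentist percentile criterion with optimal first-order loss.

Three questions remain open. We do not know whether a small constant $c$, independent of $\delta$, suffices, as it does for a single mean. Our analysis does not cover hierarchical priors. Finally, we select the policy on held-out data, and we make no frequentist claim for a policy that maximizes (1) on the same data.

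## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Behzadian, B., Russel, R. H., Petrik, M., and Ho, C. P. (2021). Optimizing percentile criterion using robust MDPs. *AISTATS*.
- Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D., and Valko, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*.
- Chen, L. H. Y., and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*.
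- Dai, B., et al. (2020). CoinDICE: Off-policy confidence interval estimation. *NeurIPS*.
- Delage, E., and Mannor, S. (2010). Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*.
- Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*.
- Gupta, V. (2019). Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science*.
- Hao, B., et al. (2021). Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*.
- Lobo, E. A., Cousins, C., Zick, Y., and Petrik, M. (2023). Percentile criterion optimization in offline reinforcement learning. *NeurIPS*.
- Mannor, S., Simester, D., Sun, P., and Tsitsiklis, J. N. (2007). Bias and variance approximation in value function estimates. *Management Science*.
- Mason, D. M., and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probability Surveys*.
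- Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- Petrik, M., and Russel, R. H. (2019). Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*.
- Romano, J. P., and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*.
- Rubin, D. B. (1981). The Bayesian bootstrap. *Annals of Statistics*.
- Saulis, L., and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.
- Thomas, P. S., Theocharous, G., and Ghavamzadeh, M. (2015). High-confidence off-policy evaluation. *AAAI*.
- Tiapkin, D., et al. (2022). Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
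- Vlassis, N., and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
- Welch, B. L., and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *Journal of the Royal Statistical Society, Series B*.
- Yin, M., and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

## A Technical Results and Proofs

Once $C_0$ exceeds a universal threshold, none of the other constants depends on it. We may therefore choose $C_0$ last.

### A.1 Auxiliary Results and Proof of Lemma 4.2

In both product spaces, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. This is the Efron–Stein inequality in the sampling case (Boucheron et al., 2013) and the Laguerre Poincaré inequality in the gamma case (Bakry et al., 2014). We also use integration by parts:
$$
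\mathbb E[(w-\alpha)f(w)]=\mathbb E[wf'(w)]\ \text{ for }w\sim\operatorname{Gamma}(\alpha,1),\qquad
\mathbb Ef(w)-f(0)=\mathbb Ef'(w)\ \text{ if }\alpha=1.\tag{3}
$$

**Lemma A.1.** *In either case, every $f\in L^p$ satisfies $\|f-\mathbb Ef\|_p\le8p\|\nabla f\|_p$.*

*Proof.* Let $g=(f-\operatorname{med}f)_+$. It vanishes with probability at least $1/2$, so $\mathbb Eg^p\le2\operatorname{Var}(g^{p/2})$. Also $|\nabla g^{p/2}|\le\frac p2(g+|\nabla f|)^{p/2-1}|\nabla f|$. The variance inequality and Hölder's inequality give
$$
\|g\|_p^p\le\tfrac{p^2}2\big(\|g\|_p+\|\nabla f\|_p\big)^{p-2}\|\nabla f\|_p^2 .
$$
If $\|g\|_p\ge p\|\nabla f\|_p$, the middle factor is at most $e\|g\|_p^{p-2}$. In all cases, then, $\|g\|_p\le2p\|\nabla f\|_p$. Apply the same argument to $-f$, and use $\|f-\mathbb Ef\|_p\le2\|f-\operatorname{med}f\|_p$. ∎

*Proof of Lemma 4.2.* Replacing $W$ by $-W$ and taking complements reduces the claim to $\beta\le1/2$. Increasing $\delta$ weakens the hypothesis on $B$, so we may take $\delta=\beta$. Put $z=z_\beta$ and $h=1/(1+z)$. Standard normal tail estimates give $\sqrt L\asymp1/h$ and
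$$
|\bar\Phi(z\pm s)-\beta|\asymp\beta s/h\qquad(0\le s\le3h).\tag{4}
$$

*Step 1: the sum alone.* Split each gamma weight into independent pieces of shape at most $1$. In both cases $W$ is then a sum of independent centered variables with $\mathbb E|\xi|^j\le2\,j!\,\epsilon^{j-2}\,\mathbb E\xi^2$ for $j\ge3$. Two classical results apply to such sums.

- Bernstein's inequality gives $\mathbb P[|W|>C(\sigma\sqrt\tau+\epsilon\tau)]\le2e^{-\tau}$ and $\|W\|_p\lesssim\sigma\sqrt p+\epsilon p$.
- Cramér's theorem (Saulis and Statulevičius, 1991) gives $\big|\log\big(\mathbb P[\pm W>\sigma x]/\bar\Phi(x)\big)\big|\lesssim(1+|x|)^3\epsilon/\sigma$. It holds for $x\ge-1$ whenever $(1+|x|)\epsilon/\sigma$ is below a universal constant.

It follows that every $\Phi(x)$-quantile of $W$ is within $C\epsilon(1+x^2)$ of $\sigma x$; compare Mason and Zhou (2012). By symmetry, take $x\ge0$. If $(1+x)\epsilon/\sigma$ is small enough, use Cramér's theorem and the fact that the normal hazard rate is $\asymp1+x$. Otherwise, both $\sigma x$ and Bernstein's bound with $\tau\asymp1+x^2$ are $\lesssim\epsilon(1+x^2)$. Hence there is a universal $C_1$ such that
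$$
\mathbb P[W\ge\sigma x+C_1B]\le\bar\Phi(x)\le\mathbb P[W>\sigma x-C_1B]\qquad(|x-z|\le3).\tag{5}
$$
Let $M=JB$, where $J\ge C_1+9$ is a large universal constant. The implied constants below do not depend on $J$. We prove the lemma with the shift $3M$.

*Step 2: the case $M\ge h\sigma$.* Markov's inequality gives $\mathbb P[\eta>M]\le J^{-p}\le e\beta/J$. By (5),
$$
\mathbb P[W+\eta\ge z\sigma+3M]\le\bar\Phi(z+h)+e\beta/J,\qquad
\mathbb P[W-\eta>z\sigma-3M]\ge\bar\Phi(z-h)-e\beta/J .
$$
For large $J$, the claim follows from (4).

*Step 3: the case $M<h\sigma$.* By (4) and (5), both $\beta-\mathbb P[W\ge z\sigma+2M]$ and $\mathbb P[W>z\sigma-2M]-\beta$ are at least a constant times $J\beta B/(h\sigma)$. It therefore suffices to show that
$$
\mathbb P[|W-y|\le\eta]\lesssim\beta B/(h\sigma)\qquad\text{for }y=z\sigma\pm2M.\tag{6}
$$

Fix a smooth nondecreasing $\chi$ that is zero on $(-\infty,-2]$, has slope $1$ on $[-1,1]$, and is constant on $[2,\infty)$. Define
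$$\psi(s,\eta)=(\eta+\epsilon)\,\chi\Big(\frac{s-y}{\eta+\epsilon}\Big).$$
Then $0\le\psi\lesssim\eta+\epsilon$ and $|\partial_\eta\psi|\lesssim1$. Let $\Theta=\sum_i\xi_i^2$ in the sampling case and $\Theta=\sum_ia_i^2w_i$ in the gamma case. Let $E=\{W+2\eta+2|\nabla\eta|+3\epsilon\ge y\}$. We claim that
$$
\mathbb E\big[\Theta\,\mathbf 1\{|W-y|\le\eta\}\big]\lesssim\mathbb E\big[\big(|W|(\eta+\epsilon)+\sqrt\Theta\,|\nabla\eta|\big)\mathbf 1_E\big].\tag{7}
$$

In the gamma case, (3) gives $\mathbb E[W\psi(W,\eta)]=\mathbb E\big[\Theta\,\partial_s\psi+\partial_\eta\psi\sum_ia_iw_i\partial_i\eta\big]$. Both $\psi$ and $\partial_\eta\psi$ vanish off $E$, so Cauchy–Schwarz gives (7).

In the sampling case, we may replace each $\eta_i$ by its positive part. Independence gives
$$
\mathbb E[W\psi(W,\eta)]=\sum_i\mathbb E\,\xi_i\big[\psi(W,\eta)-\psi(W-\xi_i,\eta)\big]+\sum_i\mathbb E\,\xi_i\big[\psi(W-\xi_i,\eta)-\psi(W-\xi_i,\eta_i)\big].
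$$
The $i$th integrand in the first sum is at least $\xi_i^2\mathbf 1\{|W-y|\le\eta\}$. The one in the second sum has absolute value $\lesssim|\xi_i||\eta-\eta_i|\mathbf 1_E$. Again (7) follows.

Markov's inequality, (5), and (4) give
$$\mathbb P[E]\le\mathbb P[W\ge y-9B]+3^{-p}\le\bar\Phi(z-3h)+\beta\lesssim\beta.$$
Hence $\mathbb P[E]^{1-2/p}\lesssim\beta$. Since $\sigma\ge JL\epsilon$, Bernstein's inequality gives $\|W\|_p\lesssim\sigma/h$ and $\|\Theta\|_p\lesssim\sigma^2+p\epsilon^2\lesssim\sigma^2$. By Hölder's inequality, the right side of (7) is $\lesssim\beta\sigma B/h$.

Finally, $\mathbb Ee^{-\lambda(\Theta-\sigma^2)}\le e^{\lambda^2\epsilon^2\sigma^2/2}$ for $\lambda\ge0$ in both cases. Thus $\mathbb P[\Theta<\sigma^2/2]\le e^{-\sigma^2/(8\epsilon^2)}\le\beta\epsilon/\sigma$. Together with (7), this proves (6). ∎

### A.2 Proofs of the Other Results in Section 4

For a vector $f$ indexed by pairs, let $[f]_i=q_i^\top f-f(u_i)$. Thus $(\Lambda f)(u)=-\sum_{i\in u}w_i[f]_i$. Define
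$$Y_i=r_i+[V]_i,\qquad g_{iu}=[Ge_u]_i,\qquad s_u=\sum_{i\in u}w_iY_i^2.$$
The Bellman equation reads $\sum_{i\in u}w_iY_i=0$.

*Proof of Lemma 4.1.* The off-diagonal entries of $\Lambda$ are nonpositive, and $\Lambda\mathbf 1\ge\kappa+\sum_iw_ir_ie_{u_i}>0$. Hence $G\ge0$, $0\le V\le\mathbf 1$, $G\kappa\le\mathbf 1$, and $|Y_i|\le1$.

We use a minimum principle: if $f(u)\ge0$ and $\Lambda f\ge0$ away from $u$, then $f\ge0$. Indeed, a negative minimum at $u'$ would give $(\Lambda f)(u')\le\kappa_{u'}f(u')<0$. Applying the principle to $G(u,u)\mathbf 1-Ge_u$ shows that $G(\cdot,u)\le G(u,u)$. Therefore
$$
|g_{iu}|\le G(u,u)\le1/\kappa_u\ \text{ for all }i,\qquad g_{iu}\le0\ \text{ for }i\in u,\qquad\sum_{i\in u}w_i|g_{iu}|=1.\tag{8}
$$
The last identity is $(\Lambda G)(u,u)=1$.

*Step 1: a local variation bound.* We show that if $\Lambda f\ge0$, then for every $u$,
$$
t_uf(u)\le G(u,u)\,\nu^\top f,\qquad t_u\sum_{i\in u}w_i\,\big|[f]_i\big|\le2\,\nu^\top f.\tag{9}
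$$
Let $\phi=Ge_u/G(u,u)$, whose entries lie in $[0,1]$. The minimum principle gives $f\ge f(u)\phi\ge0$. Multiplying by $\nu^\top$ proves the first inequality.

It also follows that the negative part of $[f]_i$ is at most $f(u)(1-q_i^\top\phi)$ for $i\in u$. By (8), the weighted sum of these bounds is $f(u)/G(u,u)$. The positive parts have no larger a weighted sum, because $\sum_{i\in u}w_i[f]_i\le0$. This proves the second inequality.

*Step 2: total variance.* The next bound is a form of the law of total variance used by Azar et al. (2013). Let $\varphi(x)=x(1-x)$. Concavity and $\varphi(0)=\varphi(1)=0$ give, for $i\in u$,
$$
q_i^\top\varphi(V)\le\varphi(r_i+q_i^\top V)=\varphi(V(u))+\varphi'(V(u))Y_i-Y_i^2 .
$$
Summing with the weights gives $\Lambda\varphi(V)\ge s$. Hence
$$
Gs\le\varphi(V)\le\tfrac14\mathbf 1,\qquad\text{and in particular}\quad G(u,u)s_u\le\tfrac14.\tag{10}
$$

*Step 3: derivatives.* Differentiating $G=\Lambda^{-1}$ and $V$ gives
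$$
\partial_iF=t_{u_i}Y_i,\qquad\partial_jt_u=t_{u_j}g_{ju},\qquad\partial_jY_i=g_{iu_j}Y_j,\qquad\partial_jg_{iu}=g_{iu_j}g_{ju}.\tag{11}
$$
This proves the first claim. It also gives $\partial_i\partial_jF=t_{u_i}g_{iu_j}Y_j+t_{u_j}g_{ju_i}Y_i$. Use (8), then (9) with $f=Ge_{u'}$, and then (10):
$$
\sum_{i,j}w_iw_j(t_{u_i}g_{iu_j}Y_j)^2
=\sum_{u,u'}t_us_{u'}\Big(t_u\sum_{i\in u}w_ig_{iu'}^2\Big)
\le\sum_{u,u'}t_us_{u'}\,G(u',u')\,2t_{u'}\le\frac{b^2}2 .
$$
The second claim follows.

Finally, $k$ is the function $F$ for the rewards $r'_i=\mathbf 1\{i\text{ is a failure atom}\}$. Thus $\partial_ik=t_{u_i}Y_i'$, where $Y'_i=r'_i+[G\kappa]_i\in[-1,1]$. By (9), $t_u\sum_{i\in u}w_i|Y_i'|\le\kappa_ut_u+2k\le3k$. Multiply by $t_u$ and sum over $u$. ∎

By (8) and (11), $t_u$ is nonincreasing in the weight of every atom at $u$. Chebyshev's association inequality then gives
$$
\langle w_it_u\rangle\le\alpha_i\bar t_u\quad\text{and}\quad|a_i|\le\bar t_u\qquad(i\in u).\tag{12}
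$$

*Proof of Proposition 4.3.* All norms in this proof are posterior norms. Since $b\le1/\min_u\kappa_u$, it has finite moments of every order below $c$. This justifies the integrations that follow.

By (11), $\partial t_{u'}/\partial\kappa_u=-t_uG(u,u')$. Using (8), and (9) with $f=G\mathbf 1$,
$$
-\kappa_u\frac{\partial(t_ub^{p-1})}{\partial\kappa_u}
=\kappa_uG(u,u)\,t_ub^{p-1}+(p-1)\,t_ub^{p-2}\,\kappa_ut_u(G\mathbf 1)(u)\le p\,t_ub^{p-1}.
$$
Apply (3) in the variable $\kappa_u$ and sum over $u$. This gives $(c-p)\langle b^p\rangle\le\langle kb^{p-1}\rangle$, so $\|b\|_p\le2\|k\|_p/c$. Lemmas 4.1 and A.1 now give
$$\|k\|_p\le\bar k+Cp\,\|k\|_p/\sqrt c.$$
For large $C_0$, both moment bounds follow.

Let $W_D=\sum_ia_i(w_i-\alpha_i)$ and $R_D=F-\bar F-W_D$. By (12), $W_D$ is a sum of scale $4\bar k/c$, and its variance is $\sigma_D^2$. Reweighting the posterior by $w_i/\alpha_i$ raises the shape of $w_i$ by one. Under this product law, $\partial_iF$ has mean $a_i$. Apply the Poincaré inequality to each of these laws and sum:
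$$
\langle|\nabla R_D|^2\rangle=\sum_i\langle w_i(\partial_iF-a_i)^2\rangle\le\sum_{i,j}\langle w_iw_j(\partial_i\partial_jF)^2\rangle\le2\langle b^2\rangle .
$$

The function $|\nabla R_D|$ is the length of the vector with entries $\sqrt{w_i}(\partial_iF-a_i)$. Applying $\sqrt{w_j}\,\partial_j$ to entry $i$ gives
$$\sqrt{w_iw_j}\,\partial_i\partial_jF+\tfrac12\mathbf 1\{i=j\}(\partial_iF-a_i).$$
This matrix has operator norm $\lesssim b+\bar b$, so $\big|\nabla|\nabla R_D|\big|\lesssim b+\bar b$. Two applications of Lemma A.1 give $\|\nabla R_D\|_p\lesssim L\bar k/c$ and $\|R_D\|_p\lesssim L^2\bar k/c$.

Apply Lemma 4.2 to $-W_D$ with $\eta=|R_D|$ and $\beta=\delta$. It shows that
$$
\mathbb P\big[F\le\bar F-z_\delta\sigma_D-CL^2\bar k/c\ \big|\ D\big]<\delta<\mathbb P\big[F<\bar F-z_\delta\sigma_D+CL^2\bar k/c\ \big|\ D\big].
$$
Thus $y^\circ$ lies between the two thresholds. ∎

We next control the effect of deleting a sample. For $i\in I$, write $\bar f^{(i)}=\langle f|_{w_i=0}\rangle$. For $f=F$, $k$, or $t_u$, this quantity does not depend on $x_i$. By (3),
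$$\Delta_i:=\bar F-\bar F^{(i)}=\langle\partial_iF\rangle.$$
For $j\in I\setminus\{i\}$, let $\Delta_{ij}=\langle\partial_i\partial_jF\rangle$. By (3) again, $\Delta_i-\Delta_{ij}$ does not depend on $x_j$.

**Lemma A.2.** *Under Assumption 1, the following hold for every dataset.*

*(a) $\sum_{i\in I}(\bar k-\bar k^{(i)})^2\lesssim\bar k^2/c$ and $\sum_{i\ne j}\Delta_{ij}^2\lesssim(\bar k/c)^2$.*

*(b) $\bar t_u\le\bar t^{(i)}_u\lesssim\bar t_u$ for each sample $i\in u$.*

*(c) Let $\phi_i$ be numbers with $|\phi_i|\le M$, and let $\phi_{\bot,u}$ denote the number assigned to the failure atom at $u$. Then*
$$
\Big|\sum_i\langle w_it_{u_i}\rangle\phi_i-\sum_{i\in I}\bar t_{u_i}^{(i)}\phi_i-\sum_u\langle\kappa_ut_u\rangle\phi_{\bot,u}\Big|\lesssim(1+m)M\,\bar k/c .
$$

*Proof.* Fix a sample $i\in u$ and all weights except $w_i$. Let $\theta\in[0,1/\kappa_u]$ be the value of $-g_{iu}$ at $w_i=0$. Solving (11) in the variable $w_i$ shows that each of $t_u,g_{iu},Y_i,Y'_i$ equals its value at $w_i=0$ divided by $1+\theta w_i$. Hence each of $\partial_ik$, $t_ug_{iu}$, and $\partial_j\partial_iF$ for $j\ne i$ has the form
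$$f(w_i)=\frac{\lambda_0+\lambda_1w_i}{(1+\theta w_i)^3}.$$
All norms on the space of affine functions are equivalent. Therefore
$$
\int_0^\infty|f|e^{-w}dw\le|\lambda_0|+|\lambda_1|\lesssim\int_0^1w|\lambda_0+\lambda_1w|e^{-w}dw\le(1+1/\kappa_u)^3\int_0^\infty w|f|e^{-w}dw.\tag{13}
$$

(a) Apply (13) to $\partial_ik$ in $w_i$, and to $\partial_i\partial_jF$ in both $w_i$ and $w_j$. Since $\langle(1+1/\kappa_u)^{12}\rangle\lesssim1$, Cauchy–Schwarz gives
$$\langle\partial_ik\rangle^2\lesssim\langle w_i(\partial_ik)^2\rangle,\qquad\Delta_{ij}^2\lesssim\langle w_iw_j(\partial_i\partial_jF)^2\rangle.$$
Sum these bounds and use Lemma 4.1 and Proposition 4.3.

(b) By (3) and (11),
$$\ell_i:=\bar t_u^{(i)}-\langle w_it_u\rangle=\langle(1+w_i)t_u|g_{iu}|\rangle\ge0.$$
By (13) and (8), $\sum_{i\in I,\,i\in u}\ell_i\lesssim\langle(1+1/\kappa_u)^3t_u\rangle$.

As functions of $\kappa_u$, $t_u$ is nonincreasing and $\kappa_ut_u$ is nondecreasing, because $\kappa_uG(u,u)\le1$. So $t_u$ lies between $\min(1,c/\kappa_u)$ and $\max(1,c/\kappa_u)$ times its value at $\kappa_u=c$. Integrating over $\kappa_u$ gives $\langle(1+1/\kappa_u)^3t_u\rangle\lesssim\bar t_u$. Thus
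$$\sum_{i\in I,\,i\in u}\ell_i\lesssim\bar t_u.\tag{14}$$
Monotonicity in $w_i$, (12), and (14) prove (b).

(c) By (14), the sample atoms contribute an error $\lesssim M\bar b$. By (12), the prior atoms on $\mathcal S$ contribute at most $mM\bar b$. Finally, $\bar b\le4\bar k/c$. ∎

*Proof of Proposition 4.4.* All norms in this proof are over the data. Put $\epsilon=K/c$. Lemmas A.1 and A.2(a) give $\|\bar k\|_p\le K+Cp\|\bar k\|_p/\sqrt c$. Hence
$$\|\bar k\|_p\le2K,\qquad\|\nabla\bar k\|_p\lesssim K/\sqrt c.\tag{15}$$

*Step 1: the mean.* Let $V^\star$ be the rescaled Q-function of $\pi$ under $P^\star$. Its entries lie in $[1/2,1]$. Let $Y_i^\star=r_i+[V^\star]_i$. Since $\nu^\top=t^\top\Lambda$,
$$F-F^\star=\sum_iw_it_{u_i}Y_i^\star.$$
At a failure atom, $Y_i^\star=-V^\star(u_i)\in[-1,-1/2]$. For large $C_0$, Lemma A.2(c) therefore gives
$$
T-2\bar k\le\bar F-F^\star\le T-\bar k/4,\qquad\text{where }T=\sum_{i\in I}\bar t^{(i)}_{u_i}Y_i^\star.\tag{16}
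$$
For a sample, $Y_i^\star$ is a centered function of $x_i$, and $\bar t_{u_i}^{(i)}$ does not depend on $x_i$. Thus $\mathbb ET=0$, which proves the bounds on $\mathbb E\bar F-F^\star$.

*Step 2: the remainder.* Let $h_i=\mathbb E[\Delta_i\mid x_i]$. Then $W=\sum_i\xi_i$ with $\xi_i=h_i-\mathbb Eh_i$. By Lemma A.2(b), $|h_i|\le\mathbb E\bar t_{u_i}^{(i)}\lesssim\epsilon$. So $W$ has the stated scale.

Let $R=\bar F-\mathbb E\bar F-W$. Since $R-(\Delta_i-h_i)$ does not depend on $x_i$, we may take $|\nabla R|=|\Delta-h|$. Here $\Delta$ and $h$ are vectors indexed by $I$. Also put $\hat\sigma=|\Delta|$.

Let $\phi$ be either $\Delta$ or $\Delta-h$. The number $\big(\sum_{i\ne j}(\phi_i-\Delta_{ij})^2\big)^{1/2}$, with the sum over $i$, does not depend on $x_j$. It differs from $|\phi|$ by at most
$$\Big(\sum_{i:\,i\ne j}\Delta_{ij}^2\Big)^{1/2}+\phi_j^2/|\phi|,$$
where $0/0=0$. Summing the squares over $j$ gives
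$$\big|\nabla|\phi|\big|\le\Big(\sum_{i\ne j}\Delta_{ij}^2\Big)^{1/2}+\max_j|\phi_j|\lesssim\bar k/c+\epsilon.$$
The Efron–Stein inequality, conditional on $x_i$, gives $\mathbb E|\Delta-h|^2\le\mathbb E\sum_{i\ne j}\Delta_{ij}^2\lesssim\epsilon^2$. Lemma A.1 and (15) now yield
$$
\|\nabla R\|_p\lesssim L\epsilon,\quad\|R\|_p\lesssim L^2\epsilon,\quad\|\nabla\hat\sigma\|_p\lesssim\epsilon,\quad\|\hat\sigma-\mathbb E\hat\sigma\|_p\lesssim L\epsilon.\tag{17}
$$

*Step 3: matching the variances.* For a sample, (3) gives $a_i-\Delta_i=\langle w_i\partial_i^2F\rangle$. Lemma 4.1 then implies
$$\sum_{i\in I}(a_i-\Delta_i)^2\lesssim(\bar k/c)^2.\tag{18}$$
By (12), the other atoms contribute at most $(c+m)\bar b^2\lesssim\bar k^2$ to $\sigma_D^2$. Therefore
$$\hat\sigma-C\bar k/c\le\sigma_D\le\hat\sigma+C\bar k.\tag{19}$$

Next, orthogonality gives
$$\mathbb E\hat\sigma^2=\sigma^2+\mathbb E|\Delta-h|^2+|\mathbb E\Delta|^2.$$
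The Bellman equation implies $\sum_{i\in u}\alpha_ia_i=0$. The samples at $u$ are exchangeable, so they share the same value of $\mathbb Ea_i$. With (12), this gives $\sum_{i\in I}|\mathbb Ea_i|\le(c+m)\mathbb E\bar b\lesssim K$. By (18), $|\mathbb E\Delta|\lesssim K$. Since $\operatorname{Var}\hat\sigma\lesssim\epsilon^2$, we obtain
$$\sigma-C\epsilon\le\mathbb E\hat\sigma\le\sigma+CK.\tag{20}$$

Combine Proposition 4.3 with (19), (20), and $0\le z_\delta\lesssim\sqrt L$. The two-sided bound on $y^\circ$ holds with
$$
\eta=|R|+z_\delta|\hat\sigma-\mathbb E\hat\sigma|+CL^2(\bar k+K)/c,\qquad
\eta'=|R|+z_\delta|\hat\sigma-\mathbb E\hat\sigma|+C\sqrt L\,(\bar k+K).
$$
The norm bounds follow from (15) and (17). ∎

### A.3 Proofs of Results in Section 3

*Proof of Theorem 3.1.* By Proposition 4.4, the event $y^\circ>F^\star$ implies
$$W+\eta>z_\delta\sigma+K/4.$$
Lemma 4.2 applies with $B\lesssim L^2K/c\le K/C_0$. Choose $C_0$ so that the shift $CB$ in that lemma is at most $K/4$. The event then has probability less than $\delta$. ∎

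*Proof of Theorem 3.2.* Proposition 4.4 gives $F^\star-y^\circ\le2K+z_\delta\sigma-W+\eta'$. Apply Lemma 4.2 to $-W$ and $\eta'$. With probability at least $1-\beta$,
$$F^\star-y^\circ\le(z_\delta+z_\beta)\sigma+C\sqrt L\,K.\tag{21}$$
It remains to bound $K$ and $\sigma$ in terms of the true model.

Let $\tau_u=\mathbb E\bar t_u^{(i)}$ for any sample $i\in u$, and let $\tau_u=0$ if $n_u=0$. Then $\tau_u\lesssim K/c$. Let $K_u=\mathbb E\langle\kappa_ut_u\rangle$, so that $K=\sum_uK_u$. By (12) and Lemma A.2(b), $K_u\le c\tau_u$ when $n_u>0$.

Let $Q$ be the matrix whose row $u$ is the mean of $q_i^\top$ under $p_u^\star$. Let $G^\star=(\mathrm{Id}-Q)^{-1}$, so that $d^\pi=(G^\star)^\top\nu$. Every fixed vector $f\ge0$ satisfies $\nu^\top f=-\sum_iw_it_{u_i}[f]_i$. Taking expectations with Lemma A.2(c) gives
$$
\sum_u\big(n_u\tau_u(f-Qf)(u)+K_uf(u)\big)\le\nu^\top f+C(1+m)\frac Kc\max_uf(u).\tag{22}
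$$

*Bounding $K$.* Let $\lambda_u=c/(n_u+c)$ and $f=\min(\mathbf 1,G^\star\lambda)$. If $f(u)=1$, then $(f-Qf)(u)\ge0$, so the term for $u$ in (22) is at least $K_u$. If $f(u)<1$, then $n_u>0$, and both $f(u)$ and $(f-Qf)(u)$ are at least $\lambda_u$. The term is then at least $(n_u/c+1)\lambda_uK_u=K_u$. For large $C_0$, it follows that
$$K\le2\sum_ud_u^\pi\,\frac c{n_u+c}.\tag{23}$$

*Bounding $\sigma$.* Let $s_u^\star=\operatorname{Var}_u(v^\pi)/(2H)^2$, which is the variance of $Y_i^\star$ for a sample at $u$. Put $\sigma_\tau^2=\sum_un_u\tau_u^2s_u^\star$. By the definition of $W$, together with (16) and (15),
$$\sigma^2=\mathbb E[W(\bar F-F^\star)]\le\mathbb E[WT]+4\sigma K.$$
For $j\ne i$, the product $\xi_j\bar t_{u_i}^{(i)}$ is independent of the centered variable $Y_i^\star$. Hence $\mathbb E[WT]=\sum_i\tau_{u_i}\mathbb E[\xi_iY_i^\star]\le\sigma\sigma_\tau$. This gives $\sigma\le\sigma_\tau+4K$.

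Now apply (22) to $f=G^\star(\tau_us_u^\star)_u$. The proof of (10), with the true probabilities as weights, gives $G^\star s^\star\le\frac14\mathbf 1$. So $\max_uf(u)\lesssim K/c$, and
$$
\sigma_\tau^2\le\sum_ud_u^\pi\tau_us_u^\star+CK^2\le\sigma_\tau\,\frac{\sigma(\pi)}{2H}+CK^2 .
$$
Therefore $\sigma\le\sigma(\pi)/(2H)+CK$. Substitute this bound and (23) into (21), use $0\le z_\delta+z_\beta\lesssim\sqrt L$, and multiply by $2H$. ∎

### A.4 Proof of Results in Section 5

*Proof of Theorem 5.1.* The policy $\hat\pi$ is independent of $D'$, so Theorem 3.1 gives (2).

*The bound for all methods.* The occupancies of the optimal policies form a polytope. Let $d^\circ$ attain the minimum that defines $\sigma_\star^2$. First-order optimality gives
$$
\sum_u\frac{d_ud_u^\circ\operatorname{Var}_u(v^\star)}{\mu_u}\ge\sigma_\star^2\qquad\text{for every optimal occupancy }d.\tag{24}
$$
Let $\zeta_{u,s'}$ be $r_{u,s'}+\gamma v^\star(s')$ minus its mean under $p_u^\star$. Fix $h'>h$. For large $N$, the formula
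$$
P_N(u,s')=p_u^\star(s')\Big(1-\frac{h'\,d_u^\circ\,\zeta_{u,s'}}{\sigma_\star\mu_u\sqrt N}\Big)
$$
defines a transition function.

Let $\pi$ be a deterministic policy that is optimal under $P^\star$. Its value function equals $v^\star$ at every state of positive occupancy. A first-order expansion and (24) give
$$\rho(\pi,P_N)\le\rho^\star-h'\sigma_\star/\sqrt N+O(1/N).$$
The finitely many other deterministic policies stay a fixed distance below $\rho^\star$. For large $N$, therefore, $\max_\pi\rho(\pi,P_N)<\rho^\star-h\sigma_\star/\sqrt N$. By (2), the event $\{\sqrt N(\rho^\star-\hat y)\le h\sigma_\star\}$ has probability at most $\delta$ under $P_N$.

By Taylor expansion and the central limit theorem, the log-likelihood ratio of $P^\star$ to $P_N$ converges in law to $\mathcal N(h'^2/2,h'^2)$ under $P^\star$. It converges to $\mathcal N(-h'^2/2,h'^2)$ under $P_N$. The Neyman–Pearson lemma (van der Vaart, 1998, Chapter 15) then bounds the probability of the event under $P^\star$ by $\Phi(h'-z_\delta)+o(1)$. Let $h'\downarrow h$.

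*The limit for Algorithm 1.* The model $\hat P$ and its optimal Q-values have errors of order $N^{-1/4}$ in probability. The threshold in Step 2 has order $N^{-1/8}$. With probability tending to one, the kept actions are therefore exactly the optimal actions. On this event, $v^{\hat\pi}=v^\star$ and $\rho(\hat\pi,P^\star)=\rho^\star$.

The estimated variances converge in probability to $\operatorname{Var}_u(v^\star)$. The occupancies under $\hat P$ converge to those under $P^\star$, uniformly over policies. Hence $\sqrt N\,\sigma(\hat\pi)\to\sigma_\star$ in probability, where $\sigma(\hat\pi)$ uses the counts in $D'$.

Fix $0\le h''<h\le2z_\delta$, and choose $\beta\in[\delta,1-\delta]$ with $z_\delta+z_\beta=h''$. Apply Theorem 3.2 conditionally on the held-out samples. Its second term is $O(1/N)$, so
$$
\liminf_{N\to\infty}\mathbb P\big[\sqrt N(\rho^\star-\hat y)\le h\sigma_\star\big]\ge1-\beta=\Phi(h''-z_\delta).
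$$
Let $h''\uparrow h$ and combine this with the bound for all methods. ∎
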